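# Short Proofs of Cut-based Energy Lower Bounds for Distributed Graph Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Dufoulon, Pandurangan, and Robinson (DISC 2026) showed how to prove energy lower bounds in the sleeping CONGEST model that hold for any number of rounds. Their framework has two central results. A cut lemma bounds the energy of nodes in terms of the information they receive across a cut. A theorem turns the information cost of a two-party function into worst-case and node-averaged energy bounds on any $\ell$-separated graph family for that function.

We give short, self-contained proofs of both. Our only information-theoretic tool, apart from the chain rule, is that a short random string has small entropy. The cut lemma takes two paragraphs. The theorem follows from a direct two-party simulation that adds no error. We obtain the original bounds without the original assumptions that the amount of information is polynomial and that the inputs have small support.

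## 1 Introduction

In the *sleeping model* [8], a node pays only for the rounds in which it is awake, and a message arrives only if both its sender and its receiver are awake. The number of awake rounds, called the *energy complexity*, can be exponentially smaller than the round complexity. A minimum spanning tree, for example, can be computed with $O(\log n)$ energy [1].

Lower bounds in this model must deal with the global clock. An algorithm may run for arbitrarily long, so the arrival time of a message can take far more bits to write down than the message itself. Dufoulon, Pandurangan, and Robinson [12] address this in their Cut-based Energy Lower Bound Lemma [12, Lemma 1]. From it they derive their main theorem [12, Theorem 4], and then polynomial energy bounds for problems such as diameter and minimum vertex cover.

Their proof attaches a round number to each received message and conditions on there being few messages. It controls the opposite event through an assumption on the support. It then locates a round number of high conditional entropy, and applies Massey's guessing inequality [15] and Jensen's inequality to show that hitting this round takes many wake-ups. We know of no other proof of these results.

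### 1.1 Our Contributions

We prove both results without ever encoding a round number. A node chooses its own wake-up times, so anyone who replays the node can recompute them. It is enough to record what the node hears each time it wakes up, including when it hears nothing.

> **Lemma 1 (informal; see Section 3.1).** Let $U$ be the boundary nodes on one side of a cut, each with at most $d_U$ neighbors on the other side. Suppose that the messages delivered to $U$ across the cut carry $L$ bits of information about the graph, given the initial state of $U$'s side. Then the nodes of $U$ spend $\Omega\big(\frac{L}{d_U\log n}\big)$ awake rounds in total, in expectation.

For the theorem, Alice and Bob each simulate one side of a cut. They need to talk only about rounds in which both boundaries have an awake node. They find these rounds by set intersection, which reveals $O(1)$ bits per wake-up.

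> **Theorem 3 (informal; see Section 3.2).** Let $f$ be a two-party function on finite input sets whose information cost at error $\epsilon$ is at least $I$. Suppose that $f$ and a predicate $P$ have an $\ell$-separated family with cut set size $s$ and maximum cut degree $d_{cut}$. Then deciding $P$ with error $\epsilon$ takes worst-case energy $\Omega\big(\frac{I}{d_{cut}\,s\log n}\big)$ and expected node-averaged energy $\Omega\big(\frac{\ell-1}{n}\cdot\frac{I}{d_{cut}\log n}\big)$.

The statements in [12] also require $L$ and $I$ to be polynomial in $n$. Their node-averaged parts require supports of size $2^{O(L)}$ and $2^{O(I)}$, respectively. We need none of these conditions, because the expected length of our encodings is linear in the expected energy. For the same reason, one argument covers both the worst case and the average.

The two proofs are independent of each other and use no result of [12].

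## 2 Preliminaries

### 2.1 Distributed Computing Model

We work in the synchronous CONGEST model on an $n$-node graph. Nodes have distinct $O(\log n)$-bit IDs, local inputs such as edge weights, and private random tapes that are independent of the input. In one round, a node can send $O(\log n)$ bits through each of its ports. Algorithms terminate with probability 1, with no bound on the number of rounds.

When an algorithm decides a predicate, its answer is determined by which of the values true and false occur among the nodes' outputs. This covers the usual conventions: all nodes answer, one designated node answers, or the graph is rejected when some node rejects.

### 2.2 Sleeping Model

All nodes are awake in round 1. An awake node chooses, from its current state, the next round in which it will be awake. A sleeping node neither sends nor receives, and messages addressed to it are lost.

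Let $A_v$ count the awake rounds of node $v$. The *worst-case energy complexity* is $\max_v A_v$, and the *expected node-averaged energy complexity* is $\frac1n\sum_v\mathbf E[A_v]$, each taken on the worst input. Our worst-case bounds hold even for $\max_v \mathbf E[A_v]$. All hidden constants depend only on the constants in the message and ID lengths.

### 2.3 A Basic Fact from Information Theory

We write $\mathbf H$ for entropy and $\mathbf I$ for mutual information; see [9]. Logarithms are binary.

**Fact 2.1.** *Let $w$ be a random nonempty finite string over an alphabet of size $q$. Suppose that a discrete random variable $\Pi$ is a function of $(S,\rho,w)$, and that $\rho$ is independent of $Z$ given $S$. Then*
$$\mathbf I[\Pi:Z\mid S]\le \mathbf I[\Pi,\rho:Z\mid S]\le \log(2q)\cdot\mathbf E[|w|].$$

*Proof.* The first inequality is monotonicity. By the chain rule and independence,
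$$\mathbf I[\Pi,\rho:Z\mid S]=\mathbf I[\Pi:Z\mid S,\rho]\le \mathbf H[\Pi\mid S,\rho]\le \mathbf H[w].$$
Marking the last symbol of $w$ gives a prefix-free code over $2q$ letters. Hence $\mathbf H[w]\le\log(2q)\,\mathbf E[|w|]$, by Shannon's lower bound on the expected length of such a code. ∎

### 2.4 Additional Related Work

The closest simulation to ours is due to Fraigniaud, Montealegre, Rapaport, and Todinca [13, Lemma 3]. We borrow their idea of letting each player run ahead on the assumption that the other side stays silent. Their players exchange round numbers, so the cost grows with the logarithm of the running time. A dependence on time is unavoidable in their model, where listening is free.

Set disjointness has also been used for energy–round trade-offs [1] and for energy bounds in radio networks [6]. In radio networks, Chang, Duan, and Jiang [7] bound the number of slots in which a deterministic low-energy device can be active, an observation related to our replay argument. The $\ell$-separated families, and the idea of choosing one of their cuts at random, come from [11].

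For sets of size $k$, bounded-error protocols with $O(k)$ communication are known for disjointness [14] and for finding the intersection [4]. We need zero error, and we use the idea behind Braverman's constant-information protocol for equality [3]: comparing data on which the players agree reveals almost nothing, however long it takes. Our recursive random splitting follows the tree algorithms for contention resolution [5].

## 3 An Encoding Framework for Energy Complexity Lower Bounds

### 3.1 The Cut-based Lower Bound

Let $G$ be a random graph on a fixed set of $n$ nodes, and let $Z$ be a function of $G$. Let $(V_A,V_B)$ be a cut all of whose edges run between a nonempty set $U\subseteq V_A$ and a set $\partial U\subseteq V_B$. Suppose that no node of $U$ ever has more than $d_U\ge1$ neighbors in $\partial U$. These sets are chosen in advance. If the choice is random, we condition on it throughout.

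As in the proof in [12, Appendix A], the *initial state* $S_{V_A}$ specifies the initial knowledge of the nodes in $V_A$ and the links among them. It may or may not include their random tapes. The *transcript* $\Pi_U$ consists of the messages that $U$ receives from $\partial U$. We allow it to include their senders, receivers, and round numbers. Let $\alpha_U=\sum_{u\in U}A_u$.

**Lemma 1 (Cut-based Energy Lower Bound).** *If a sleeping CONGEST algorithm satisfies $\mathbf I[\Pi_U:Z\mid S_{V_A}]\ge L$, then*

1. $\mathbf E[\alpha_U]=\Omega\big(\frac{L}{d_U\log n}\big)$*, and*
2. *its worst-case energy complexity is* $\Omega\big(\frac{L}{d_U|U|\log n}\big)$.

*Proof.* We write a log $w$ with one entry for each pair $(r,u)$ such that $u\in U$ is awake in round $r$. The entries are ordered by round and then by ID. An entry lists the messages, possibly none, that $u$ receives from $\partial U$ in that round, each with its port and endpoint IDs. It ends with a separator. The number $r$ is not written. Hence $|w|=O(\alpha_U\,d_U\log n)$.

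Let $\rho$ be the random tapes of $V_A$. From $(S_{V_A},\rho,w)$ we can replay $V_A$ round by round. The states at the start of a round determine which nodes of $V_A$ are awake and what they send to each other. The only other messages they receive are those to the awake nodes of $U$, and these are in the next unread entries of $w$. This gives the states at the start of the following round. The replay recovers $\Pi_U$, including its round numbers, so Fact 2.1 yields
$$L\le \mathbf I[\Pi_U:Z\mid S_{V_A}]\le O(d_U\log n)\cdot\mathbf E[\alpha_U].$$
This is the first claim. The second follows by averaging over $U$. ∎

### 3.2 Lower Bounds for $\ell$-Separated Graph Families

Let $f:\mathcal X\times\mathcal Y\to\{\mathsf{true},\mathsf{false}\}$, where the input sets are finite, as usual in communication complexity. Let $P$ be a graph predicate.

**Definition 2 ($\ell$-Separated Family [11]).** Consider graphs $G_{x,y}$, for $(x,y)\in\mathcal X\times\mathcal Y$, on a common set of $n$ nodes that is partitioned into $V_1,\dots,V_\ell$ with $\ell\ge2$. They form an *$\ell$-separated family for $f$ and $P$* if:

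- $x$ affects only the edges and weights inside $V_1$, and $y$ only those inside $V_\ell$;
- every edge lies within one part or joins two consecutive parts;
- $G_{x,y}$ satisfies $P$ exactly when $f(x,y)=\mathsf{true}$.

For $1\le i<\ell$, *cut $i$* separates $V_{\le i}$ from $V_{>i}$. Its *boundary nodes* are the endpoints of its edges, and they lie in $V_i\cup V_{i+1}$. The *cut set size* $s$ is the largest number of boundary nodes on one side of a cut. The *maximum cut degree* $d_{cut}$ is the largest number of edges of one cut at one node.

**Information Cost.** Consider a two-party protocol $\pi$ with public coins $\rho$ and transcript $\Pi$, run on inputs $(X,Y)\sim\mu$. Its internal information cost [2] is
$$\mathsf{IC}_\mu(\pi)=\mathbf I[\Pi,\rho:X\mid Y]+\mathbf I[\Pi,\rho:Y\mid X].$$
We set $\mathsf{IC}(f,\epsilon)=\inf_\pi\max_\mu \mathsf{IC}_\mu(\pi)$, where $\pi$ ranges over the protocols that compute $f$ with error at most $\epsilon$ on every input.

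**Theorem 3 (Information Cost ⟶ Energy Complexity).** *Let $\epsilon\ge0$ and $\mathsf{IC}(f,\epsilon)\ge I$. Suppose that $f$ and $P$ have an $\ell$-separated family with parameters $s$ and $d_{cut}$. Then every $\epsilon$-error sleeping CONGEST algorithm for $P$, whatever its round complexity, has*

- *(a) expected node-averaged energy complexity* $\Omega\big(\frac{\ell-1}{n}\cdot\frac{I}{d_{cut}\log n}\big)$*, and*
- *(b) worst-case energy complexity* $\Omega\big(\frac{I}{d_{cut}\cdot s\cdot\log n}\big)$.

**Why a Direct Proof.** The derivation from the cut lemma in [12] treats the received messages as the transcript of a two-party protocol. These are different objects, because a player does not know whether a recipient on the other side is awake.

For example, let a node $u$ know $x$ and let its neighbor $v$ know $y\in\{1,\dots,m\}$. Node $u$ sends $f(x,j)$ in round $j+1$, for every $j$. Node $v$ listens in round $y+1$ and returns the answer in round $m+2$. Each node learns at most one bit, however large $\mathsf{IC}(f,\epsilon)$ is. Nor can lost messages be counted in Lemma 1: here they reveal all of $f(x,\cdot)$, although $v$ wakes only three times. We therefore construct a protocol and charge its cost to the energy of *both* sides.

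**Hints.** A *hint* for a public-coin protocol is a nonempty string $w=w(x,y,\rho)$ over a fixed finite alphabet, such that the transcript is a function of $(x,\rho,w)$ and also a function of $(y,\rho,w)$. It is used only in the analysis and is never sent. Applying Fact 2.1 once for each player gives, for every $\mu$,
$$\mathsf{IC}_\mu(\pi)=O\Big(\max_{x,y}\ \mathbf E_\rho\big[|w(x,y,\rho)|\big]\Big).\tag{1}$$

**Lemma 4 (Intersection).** *Suppose that Alice and Bob hold subsets $A$ and $B$, each of size at most $k$, of a commonly known nonempty finite universe, where $k\ge1$. They can compute $A\cap B$ without error by a public-coin protocol that has a hint of expected length at most $16k$.*

*Proof.* The players call the following procedure on the universe.

> **Find($W$).** Each player announces one bit, saying whether their set meets $W$. If either says no, they return. Otherwise, if $|W|=1$, they report its element. If $|W|>1$, they use fresh public coins to split $W$ uniformly at random into two nonempty parts, and call Find on each.

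This reports exactly $A\cap B$. We define the hint of a call recursively.

- If $A\cap W=B\cap W$, the hint is the single symbol "=". Either player can then reproduce the call and all its subcalls by playing both roles.
- Otherwise, the hint is the two announced bits, followed by the hints of the two subcalls, if these are made.

Say that a call is *contested* if $A\cap W$ and $B\cap W$ are nonempty and different, and let $C$ count such calls. Only a contested call includes hints of subcalls in its own hint. So the whole hint has length at most $2(1+2C)$.

In a contested call, $W$ contains two distinct elements of $A\cup B$. Whatever happened earlier, the split separates them with probability $2^{|W|-1}/(2^{|W|}-2)\ge\frac12$. Each such separation strictly refines the current partition of $A\cup B$, which can happen at most $2k-1$ times. Hence $\mathbf E[C]\le2(2k-1)$, and the expected length of the hint is at most $16k$. ∎

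Now fix an $\epsilon$-error algorithm for $P$. We also fix the IDs and order each node's ports by neighbor ID. Let $\alpha_i$ be the total number of awake rounds of the boundary nodes of cut $i$.

**Lemma 5 (Simulation).** *If cut $i$ contains an edge, then $f$ has an $\epsilon$-error public-coin protocol with a hint whose expected length on each input $(x,y)$ is $O(d_{cut}\log n)\cdot\mathbf E[\alpha_i]$, where $\alpha_i$ is measured on $G_{x,y}$.*

*Proof.* Alice simulates $V_{\le i}$ and Bob simulates $V_{>i}$, taking the random tapes from the public coins. A round is *active* for a player if one of that player's boundary nodes is awake. It is a *meeting* if it is active for both. Messages are delivered across the cut only in meetings, and round 1 is a meeting.

**The protocol.** A phase begins with both players at the start of a meeting $r$, initially $r=1$.

1. The players exchange the messages that their awake boundary nodes send across the cut in round $r$, labeled by their edges. They then complete that round.
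2. Each player privately continues their side as though nothing more arrived across the cut. (A node stops if its behavior is undefined in this run.) The player's *forecast* is the increasing list of their active rounds after $r$ in this run, followed by $\infty$ if the list is finite.
3. For $k=1,2,4,\dots$, they apply Lemma 4 to the first $k$ entries of their forecasts, or all entries if there are fewer. They stop at the first nonempty intersection and let $r'$ be its minimum.
4. If $r'<\infty$, they keep their private runs up to the start of round $r'$ and begin a new phase there. If $r'=\infty$, each announces which outputs occur at the end of their run, and they return the algorithm's answer.

The players are computationally unbounded, so they know their forecasts. The universe in Step 3 consists of all values that could occur in the two sets, given the coins and the transcript so far. It is finite because $\mathcal X\times\mathcal Y$ is finite.

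**Correctness.** Let $r^*$ be the first meeting after $r$ in the true execution, or $\infty$ if there is none. Nothing is delivered across the cut strictly between $r$ and $r^*$. Both private runs are therefore correct up to the start of round $r^*$, including which nodes are awake in that round.

It follows that $r^*$ is the smallest common entry of the two forecasts. Since forecasts are increasing, a prefix that contains a later common entry also contains $r^*$. Thus $r'=r^*$. By induction, the players follow the true execution, and they err exactly when the algorithm does.

**The hint.** We concatenate, with separators, the messages of Steps 1 and 4 and the hints from Lemma 4, in the order in which they arise. Either player can rebuild the transcript from left to right, since the part already rebuilt determines the next universe and that player's next set.

To bound the length, fix the input and the random tapes. Over all phases, Step 1 contributes $O(\alpha_i\,d_{cut}\log n)$ symbols and Step 4 contributes $O(1)$.

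For Step 3, let $m$ be the number of rounds in $[r,r^*)$ that are active for at least one player. As $r$ is one of them, $r^*$ is among the first $m$ entries of each forecast. The values of $k$ used in this phase therefore sum to less than $4m$, and their hints have expected total length $O(m)$. The intervals $[r,r^*)$ are disjoint, so the values of $m$ sum to at most $\alpha_i$. Averaging over the tapes proves the lemma.[^1] ∎

[^1]: For almost every value of the coins the protocol is a finite tree, but its depth depends on the coins. If a uniform bound is required, then whenever the tree is deeper than $D$, let Alice send $x$ and Bob return $f(x,y)$ instead. This adds no error, and the extra information cost tends to $0$ as $D\to\infty$.

*Proof of Theorem 3.* If some cut has no edge, the players need only exchange their outputs. Then $I=O(1)$, and both bounds hold because every node is awake at least once.

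Otherwise, the players use public coins to choose $i\in\{1,\dots,\ell-1\}$ uniformly, and run the protocol of Lemma 5 for cut $i$. By (1), there is an input $(x,y)$ such that, on $G_{x,y}$,
$$I\le O(d_{cut}\log n)\cdot\frac1{\ell-1}\sum_{i=1}^{\ell-1}\mathbf E[\alpha_i].$$
A node is on the boundary of at most two cuts, so $\sum_i\mathbf E[\alpha_i]\le2\sum_v\mathbf E[A_v]$. This gives (a). A cut has at most $2s$ boundary nodes, so $\mathbf E[\alpha_i]\le 2s\max_v\mathbf E[A_v]$. This gives (b). ∎

## 4 Applications

Set disjointness on $m$-bit inputs satisfies $\mathsf{IC}(\mathsf{DISJ}_m,\epsilon)=\Omega(m)$ for a sufficiently small constant $\epsilon>0$ [3, 10]. Theorem 3 therefore gives the form of the bound used in applications.

**Corollary 6.** *Suppose that $\mathsf{DISJ}_m$ and $P$ have an $\ell$-separated family with parameters $s$ and $d_{cut}$. Then deciding $P$ in sleeping CONGEST with sufficiently small constant error takes worst-case energy $\Omega\big(\frac{m}{d_{cut}\,s\log n}\big)$ and expected node-averaged energy $\Omega\big(\frac{\ell-1}{n}\cdot\frac{m}{d_{cut}\log n}\big)$.*

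In [12], the case $m=\Theta(n^2)$ is applied to known graph families for diameter, all-pairs shortest paths, minimum weight cycle, vertex cover, independent set, and dominating set. The cut lemma is applied there to triangle and clique listing. Corollary 6 and Lemma 1 can be used in those arguments in place of the originals. We do not repeat the graph constructions.

## 5 Conclusion

Both results follow from describing an execution by a string whose expected length is proportional to the energy spent at the cut. Round numbers are absent from this string because its reader can recompute them. In the simulation, the factor $d_{cut}\log n$ pays only for the messages and their labels. Timing contributes $O(1)$ bits of information per wake-up, however long the algorithm runs.
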